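# Optimality of Action-Persistent Policy Iteration from One Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

When the action variables of a controller are refreshed at different frequencies, Action-Persistent Policy Iteration (AP-PI) searches only among periodic deterministic policies. Lee, Lee and Kim showed that it nevertheless converges to the optimum over all history-dependent policies. We derive their theorem by three substitutions into one inequality, which is itself a three-line calculation about a single transition. The proof uses no Bellman optimality operator, fixed-point theorem, unrolling of trajectories, or counting of policies. For bounded discounted rewards on arbitrary measurable spaces, the values along every run of exact AP-PI increase geometrically to the optimal value. Any policy that is greedy for the limit attains it. Such a policy exists, for example, if the action set is finite or the run stops.

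## 1 Introduction

A control system may have to hold one input fixed for several steps while it updates another at every step. The choices available to the controller then depend on the clock and on its previous action. Lee, Lee and Kim [8] modelled this situation as a factored-action Markov decision process with action persistence, and introduced AP-PI to solve it. Their main result [8, Theorem 3] says that AP-PI converges to a policy at least as good as every policy that respects the persistence constraints, including randomized and history-dependent ones.

Such a theorem has three parts: the iterates improve, their limit dominates every competitor, and some policy attains the limit. The usual proofs, both for AP-PI and for ordinary policy iteration, establish these by separate arguments.

We show that all three follow from one inequality. Let $d(F,G)=\sup(F-G)$, without absolute values. If the policy $\sigma$ is greedy for a function $f$, then the action values of $\sigma$ and of **any** policy $\pi$ satisfy

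$$d(Q^{\bar\pi},Q^{\bar\sigma})\le\gamma\,d(Q^{\bar\pi},f)+\gamma\,d(f,Q^{\bar\sigma}).$$

This is the triangle inequality through $f$, with an extra factor equal to the discount $\gamma$. The calculation behind it is familiar when $\pi$ is an optimal policy [12, 13]. Our contribution is to leave $\pi$ arbitrary. The calculation then also proves the two facts that the usual convergence argument takes as input: policy improvement and the existence of an optimal policy.

## 2 Preliminaries

**The model.** A factored-action MDP has a measurable state space $\mathcal S$, a measurable action space $\mathcal A=\mathcal A^1\times\dots\times\mathcal A^m$, a transition kernel $P$, a bounded measurable reward $R(s,a)$, and a discount $\gamma\in[0,1)$.

Fix positive integers $c=(c^1,\dots,c^m)$ with least common multiple $L$. If the previous action was $a$ and the agent proposes $a'$ at time $t$, the executed action is $\Gamma^c_{t,a}(a')$, where

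$$\Gamma^c_{t,a}(a')^k=\begin{cases}a'^k&\text{if }c^k\text{ divides }t,\\ a^k&\text{otherwise.}\end{cases}$$

This map is $L$-periodic in $t$. We write $a_t$ for the proposal and $\bar a_t$ for the executed action.

**Policies and values.** A *history* is any finite sequence $h=(s_0,a_0,\bar a_0,\dots,s_t,a_t,\bar a_t)$. A policy $\pi\in\Pi$ draws each proposal from a probability kernel that may depend on the whole past. It extends $h$ to the random history

$$h^\pi=\big(h,\ s',\ a',\ \Gamma^c_{t+1,\bar a_t}(a')\big),\qquad s'\sim P(\cdot\mid s_t,\bar a_t),\quad a'\sim\pi(\cdot\mid h,s').$$

The resulting behaviour is the *$c$-persistent policy* $\bar\pi$. Its value $Q^{\bar\pi}(h)$ is the expectation of $\sum_{\tau\ge t}\gamma^{\tau-t}R(s_\tau,\bar a_\tau)$ when the process continues from $h$. Thus $|Q^{\bar\pi}|\le\|R\|_\infty/(1-\gamma)$, and splitting off the first reward gives

$$Q^{\bar\pi}(h)=R(s_t,\bar a_t)+\gamma\,\mathbb E\big[Q^{\bar\pi}(h^\pi)\big].\tag{1}$$

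The value $Q^{\bar\pi}_t(s,a)$ in [8] conditions only on $s_t=s$ and $\bar a_t=a$. It is an average of $Q^{\bar\pi}(h)$ over such histories, so an upper bound valid for all of them also holds for $Q^{\bar\pi}_t(s,a)$.

## 3 Action-Persistent Policy Iteration

### 3.1 Periodic policies and greedy updates

Let $\Pi_L\subset\Pi$ be the set of policies that propose $a_t=\sigma_t(\bar a_{t-1},s_t)$, where the maps $\sigma_t:\mathcal A\times\mathcal S\to\mathcal A$ are measurable and $\sigma_{t+L}=\sigma_t$. The initial action $\bar a_{-1}$ is arbitrary.

A *table* is a bounded measurable function $f_t(s,a)$ with $f_{t+L}=f_t$. We regard it as a function of histories by setting $f(h)=f_t(s_t,\bar a_t)$. For $\sigma\in\Pi_L$, the law of the future depends on $h$ only through $(t\bmod L,s_t,\bar a_t)$. Hence $Q^{\bar\sigma}$ is a table.

**Definition 1.** A policy $\sigma\in\Pi_L$ is *greedy* for a table $f$ if

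$$\sigma_t(a,s)\in\operatorname*{arg\,max}_{a'\in\mathcal A}f_t\big(s,\Gamma^c_{t,a}(a')\big)\qquad\text{for all }t,a,s.\tag{2}$$

A *run of AP-PI* is a sequence $\pi^0,\pi^1,\ldots\in\Pi_L$ in which $\pi^{n+1}$ is greedy for $Q^n:=Q^{\bar\pi^n}$.

The initial policy and the tie-breaking are arbitrary. The algorithm *stops* if $\pi^{n+1}=\pi^n$, and we then continue the run as a constant sequence.

### 3.2 Convergence to the optimum

**Theorem 1.** *In the model of Section 2, every run of AP-PI has the following properties.*

1. *The values $Q^n$ increase to a table $Q^*$.*
2. *$Q^*\ge Q^{\bar\pi}$ for every $\pi\in\Pi$, and $\|Q^*-Q^n\|_\infty\le\gamma^n\|Q^*-Q^0\|_\infty$.*
3. *Every $\pi^*\in\Pi_L$ that is greedy for $Q^*$ has value $Q^*$. In particular,*

$$Q^{\bar\pi^*}_t(s,a)=\lim_{n\to\infty}Q^{\bar\pi^n}_{t\bmod L}(s,a)\ge Q^{\bar\pi}_t(s,a)\qquad\text{for all }\pi\in\Pi\text{ and all }t,s,a.$$

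The proof is in Appendix A. This is Theorem 3 of [8], with a rate added. That paper works in the supremum norm and treats maxima over $\mathcal A$ as attained. Our bounded rewards and greedy policies make these two conventions explicit.

A greedy $\pi^*$ exists whenever $\mathcal A$ is finite. It also exists for arbitrary $\mathcal A$ if the run stops, which is the case analysed in [8], because the last policy is then greedy for its own value $Q^*$. Some attainment condition is unavoidable: Appendix B gives a run on a model with no optimal policy.

For finite action sets we can also describe the policies themselves.

**Corollary 1.** *Let $\mathcal A$ be finite. Then $\Pi_L$ contains an optimal policy. Along any run, for each $(t,a,s)$, the proposal $\pi^n_t(a,s)$ attains the maximum in (2) with $f=Q^*$ for all large $n$. If $\mathcal S$ is also finite, then $\pi^n$ is optimal for all large $n$, and the run stops if ties are broken by a fixed order on $\mathcal A$.*

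## 4 Related Works

**Proofs for action persistence.** Lee et al. [8] prove improvement by an infinite unrolling. They construct the optimal value by applying Banach's theorem to $L$-fold compositions of optimality operators. A further limiting argument compares that value with history-dependent policies, and uniqueness of the fixed point identifies it with the value at which AP-PI stops. Emami et al. [5] follow the same route for a multi-agent extension.

**Proofs for ordinary policy iteration.** One can instead add the phase and the previous action to the state and use the theory of Howard's algorithm [6, 10]. A self-contained proof must then include the classical argument. The shortest versions we know are of two kinds.

Blackwell's argument for finite models [4] already avoids fixed-point theorems. It iterates a monotone operator and passes to the limit, once for improvement and once to verify that an unimprovable policy is optimal. It then reaches such a policy because there are only finitely many. The performance difference identity [7] can replace both iterations by a telescoping sum, but the counting step remains and does not apply to infinite state spaces.

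The geometric-rate argument is given concisely by Scherrer [12, Section 5]; see [9, Appendix B.1] for a recent account. Scherrer's calculation takes a few lines, but it imports both the improvement theorem and the existence of an optimal stationary policy from [10].

| Proof | Improvement | Comparison with all policies | Attainment |
|---|---|---|---|
| [8, 5] | infinite unrolling | Banach's theorem and operator iteration | stopping and uniqueness |
| [4], finite models | operator iteration | operator iteration | counting policies |
| [12] | imported | contraction towards an optimal policy | imported |
| This paper | Lemma 1 | Lemma 1 | Lemma 1 |

**Sources of the ideas.** Scherrer's calculation is the closest earlier work. It contains the decomposition in our Lemma 1 for the case where $\pi$ is optimal and $f$ is the previous value. The case of an optimal $\pi$ and arbitrary $f$ underlies the greedy-loss bound of Singh and Yee [13].

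Bounding a one-sided supremum by $\gamma$ times itself is a standard device, used for approximate policy iteration in [3]. Obtaining the optimum as a monotone limit of policy values goes back to Bellman [2], and the geometric rate is classical [10, 11]. Our last substitution is a countable version of generalized policy improvement [1].

We claim only the reduction of the whole theorem to one inequality. The proof invokes none of these results.

## 5 Discussion and Conclusion

Theorem 1 follows from comparing a greedy policy with an arbitrary competitor over one transition. Taking the supremum over histories covers all times and all history-dependent competitors at once, so neither $L$-step operators nor a reduction to Markov policies is needed. Periodicity serves only to keep the iterates in $\Pi_L$. Like the original theorem, the result concerns exact policy evaluation and does not cover the actor-critic approximation in [8].

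## Appendix A Proof of Theorem 1

For bounded functions $F,G$ of histories, let

$$d(F,G)=\sup_h\big(F(h)-G(h)\big),$$

where $h$ ranges over histories of all lengths. This number is finite and may be negative. We have $F\le G$ exactly when $d(F,G)\le0$.

**Lemma 1.** *If $\sigma\in\Pi_L$ is greedy for a table $f$, then for every $\pi\in\Pi$,*

$$d(Q^{\bar\pi},Q^{\bar\sigma})\le\gamma\,d(Q^{\bar\pi},f)+\gamma\,d(f,Q^{\bar\sigma}).\tag{3}$$

*Proof.* Fix a history $h$, and form $h^\pi$ and $h^\sigma$ using the same next state. Both proposals pass through the same map $\Gamma^c_{t+1,\bar a_t}$, so (2) gives $f(h^\pi)\le f(h^\sigma)$. The immediate rewards in (1) cancel, and therefore

$$\begin{aligned}
Q^{\bar\pi}(h)-Q^{\bar\sigma}(h)
&=\gamma\,\mathbb E\big[Q^{\bar\pi}(h^\pi)-Q^{\bar\sigma}(h^\sigma)\big]\\
&\le\gamma\,\mathbb E\big[Q^{\bar\pi}(h^\pi)-f(h^\pi)+f(h^\sigma)-Q^{\bar\sigma}(h^\sigma)\big]\\
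&\le\gamma\,d(Q^{\bar\pi},f)+\gamma\,d(f,Q^{\bar\sigma}).\qquad\square
\end{aligned}$$

**Theorem 1 (restated).** *Along every run, (1) $Q^n$ increases to a table $Q^*$; (2) $Q^*\ge Q^{\bar\pi}$ for all $\pi\in\Pi$, and $\|Q^*-Q^n\|_\infty\le\gamma^n\|Q^*-Q^0\|_\infty$; and (3) every $\pi^*$ greedy for $Q^*$ has value $Q^*$.*

*Proof.* **Part 1.** Put $(\pi,f,\sigma)=(\pi^n,Q^n,\pi^{n+1})$ in Lemma 1. The first term on the right vanishes, leaving

$$d(Q^n,Q^{n+1})\le\gamma\,d(Q^n,Q^{n+1}).$$

Since $\gamma<1$, we get $Q^n\le Q^{n+1}$. These tables are uniformly bounded, so they increase to a table $Q^*$.

**Part 2.** Keep $f$ and $\sigma$, and let $\pi$ be arbitrary. The last term of (3) is nonpositive by Part 1. Hence $d(Q^{\bar\pi},Q^{n+1})\le\gamma\,d(Q^{\bar\pi},Q^n)$, and so

$$d(Q^{\bar\pi},Q^n)\le\gamma^n\,d(Q^{\bar\pi},Q^0).$$

Letting $n\to\infty$ gives $Q^{\bar\pi}\le Q^*$. Taking instead the supremum over $\pi\in\{\pi^0,\pi^1,\dots\}$ gives the rate.

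**Part 3.** Put $(\pi,f,\sigma)=(\pi^n,Q^*,\pi^*)$. The first term on the right of (3) is nonpositive, so

$$d(Q^n,Q^{\bar\pi^*})\le\gamma\,d(Q^*,Q^{\bar\pi^*}).$$

The supremum of the left side over $n$ is $d(Q^*,Q^{\bar\pi^*})$. Since $\gamma<1$, we get $Q^*\le Q^{\bar\pi^*}$. Part 2 gives the reverse inequality. $\square$

*Proof of Corollary 1.* Choosing the first maximizer in a fixed order on $\mathcal A$ gives a measurable greedy policy for any table. Thus a run exists, and so does a policy greedy for its limit. That policy is optimal by Theorem 1.

Now take any run and fix $(t,a,s)$. A proposal that is strictly worse than another under $Q^*$ is also strictly worse under $Q^n$ for all large $n$. There are finitely many proposals, so eventually only maximizers for $Q^*$ are selected.

If $\mathcal S$ is finite, one threshold $N$ serves all triples $(t\bmod L,a,s)$. Part 3 then gives $Q^n=Q^*$ for $n\ge N$. With ties broken by a fixed order, $\pi^{N+2}=\pi^{N+1}$. $\square$

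## Appendix B A Run with No Optimal Policy

This example is not used in the proof. It shows that for infinite $\mathcal A$, the existence of a run does not guarantee that any policy attains its limit.

Take $L=1$, $0<\gamma<1$, $\mathcal A=\mathbb N_0$ and $\mathcal S=\{x,y\}\cup\mathbb N_0$, with these transitions:

- State $0$ is absorbing. From $j\ge1$, action $0$ leads to $0$ and every other action leads to $j-1$.
- From $y$, action $k$ leads to each $j\in\{1,\dots,k\}$ with probability $2^{-j}$, and otherwise to $0$.
- From $x$, every action leads to $y$.

The only nonzero rewards are $R(1,a)=1$ for $a\ne0$.

Start from $\pi^0\equiv0$ and always select the smallest maximizer. By induction, $\pi^n$ chooses a nonzero action at $j\in\mathbb N_0$ exactly when $1\le j\le n$, and

$$Q^n(y,k)=\sum_{j=1}^{\min(k,n)}(\gamma/2)^j.$$

This is maximized at $k=n$. At every other state $Q^n$ takes at most two values, so all greedy updates exist.

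Let $b=\sum_{j\ge1}(\gamma/2)^j$. Then $Q^*(x,a)=\gamma b$, whereas $Q^*(y,k)<b$ for every $k$. Any policy started at $x$ chooses some possibly random $k$ at $y$, and so has value at most $\gamma\,\mathbb E[Q^*(y,k)]<\gamma b$. No policy attains $Q^*$.
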